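\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MA}{\mathcal{M}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\mult}{mult}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Kinks of sample average approximations and the accuracy of line search descent methods for stochastic nonsmooth convex optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a random nonsmooth convex loss on $\R^n$ with differentiable expectation, and ask how many independently sampled losses can be nondifferentiable at one point. If the expectation has a locally Lipschitz gradient, the answer is almost surely at most $n$, whatever the structure of the loss. If the gradient is H\"older continuous with exponent $\nu$, the bound is $1+(n-1)(1+\nu)/(2\nu)$, and every integer below $(n-1)(1+\nu)/(2\nu)$ can be reached. For losses with bounded gradient jumps, the kinks of an average of $N$ losses therefore have size $O(1/N)$ for every $\nu>0$. If the gradient is merely continuous, they can shrink arbitrarily slowly. As an application, the inexact restoration method of Kreji\'c, Krklec Jerinki\'c and Ostoji\'c with backtracking accumulates only at $O(n/N)$-stationary points of a sampled finite sum, without any hypothesis on the step sizes it produces. This order is attained.
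\end{abstract}

\section{Introduction}
Consider the minimization of an expected loss,
\begin{equation}\label{prob}
\min_{x\in\R^n} f(x)=E[F(x,\xi)],
\end{equation}
where $\xi$ is a random vector and $F(\cdot,\xi)$ is convex but need not be differentiable. The hinge loss and the absolute residual are familiar instances. In computations one draws independent copies $\xi_1,\xi_2,\ldots$ of $\xi$ and works with the Sample Average Approximation (SAA) \cite{SDR},
\begin{equation}\label{saa}
f_N(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad f_i(x)=F(x,\xi_i).
\end{equation}
A point where a convex function is not differentiable will be called a \emph{kink}. Its \emph{size} is the diameter of the subdifferential there.

The algorithm IR-NS of Kreji\'c, Krklec Jerinki\'c and Ostoji\'c \cite{KKO} selects the sample size by Inexact Restoration and makes Armijo steps along descent directions of the current SAA function, such as the quasi-Newton directions of \cite{YVGS}. Its convergence theorems, including the one for finite sums, assume that the step sizes are bounded away from zero or have a divergent sum. The algorithm does not enforce either property. Line search methods can zigzag across a kink with summable steps and stall at a nonoptimal point, as shown by Wolfe \cite{Wolfe} for exact searches and by Asl and Overton \cite{AO} for Armijo--Wolfe searches.

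How far from optimality can this happen on \eqref{saa}? We will see that a stall requires a kink whose size is at least a fixed multiple of the remaining stationarity residual. One summand contributes a kink of order $1/N$, so a harmful stall needs many summands with a common kink. This leads to the quantity
\[
\mult(x)=\#\{i\in\mathbb{N}: f_i \text{ is not differentiable at } x\}
\]
and to the question studied here: \emph{how large can $\sup_x\mult(x)$ be?} At a kink of $f$, a positive fraction of the summands is nondifferentiable. If $f$ is differentiable, then $\mult(x)=0$ almost surely (a.s.) for each fixed $x$. This says nothing about points that depend on the sample, such as limits of an algorithm.

For hinge and absolute losses the kinks form hyperplanes. When the data have a density, no $n+1$ of them meet, a classical fact in quantile regression \cite{Koenker}. For general convex losses, the closest results we know are uniform laws of large numbers for subdifferentials. When $f$ is differentiable, the law of Shapiro and Xu \cite{SX} implies that the kink sizes of $f_N$ tend to zero uniformly on compact sets, with no rate. Ruan \cite{Ruan} obtains rates of order $N^{-1/2}$, up to logarithms, for composite losses under a Vapnik--Chervonenkis condition. Tian and Royset show that the uniform law can fail for convex losses in the plane \cite{TR1}, and prove laws in the Lipschitz norm under structural hypotheses \cite{TR2}. On the algorithmic side, \cite{CFTZ} analyzes subgradient methods with prescribed steps for nonsmooth SAA functions under regularity conditions on the expectation.

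We show that smoothness of $f$ alone bounds the multiplicity. Suppose that $\nabla f$ is locally H\"older continuous with exponent $\nu\in(0,1]$, and put
\begin{equation}\label{rho}
\rho=\frac{1+\nu}{2\nu},\qquad \kappa=1+\lfloor (n-1)\rho\rfloor .
\end{equation}
Then a.s.\ $\mult(x)\le\kappa$ for all $x$, and $\mult(x)\le d\rho$ on any fixed affine subspace of dimension $d$ (Theorem \ref{main}). For $\nu=1$ we have $\kappa=n$, so arbitrary convex losses obey the same bound as hyperplanes in general position. The coefficient $\rho$ is exact, since every integer below $d\rho$ can be reached when $d<n$ (Theorem \ref{lower}). The resulting rate $1/N$ for kink sizes does not depend on $\nu$, yet no rate holds when $\nabla f$ is only continuous (Theorem \ref{norate}). Finally, descent with backtracking accumulates only at $O(\kappa/N)$-stationary points of $f_N$ (Theorem \ref{accuracy}), and it can stall with a residual of order $n/N$ (Theorem \ref{stallex}).

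The upper bound compares the volume of the set of approximate common kinks with its Monge--Amp\`ere measure. The geometric tools are classical: Alexandrov's estimate \cite{Gut} and the multilinearity behind mixed Monge--Amp\`ere measures \cite{RT}. Volume products serve a related counting purpose in polytope approximation \cite{AFM}. The lower bounds use intersections of fractal percolation sets \cite{Hawkes,SS} and, like \cite{TR1}, a loss with two pieces separated by an oscillating boundary.

Section 2 describes the algorithm and relates its accumulation points to kinks. Section 3 proves the multiplicity bound and its consequences. Section 4 shows by examples how sharp these results are, and Section 5 concludes.

\section{The algorithm}
Throughout the paper, problem \eqref{prob} has the following properties.

\begin{assumption}\label{A1}
For every $\xi$ the function $F(\cdot,\xi):\R^n\to\R$ is convex. For every $x$ the function $F(x,\cdot)$ is measurable and $E|F(x,\xi)|<\infty$.
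\end{assumption}

The search directions are those admitted in \cite{KKO}. Fix $0<m\le M$.

\begin{assumption}\label{A2}
The direction at $x_k$ is $p_k=-B_kg_k$, where $B_k$ is symmetric, $mI\preceq B_k\preceq MI$, $g_k\in\partial f_N(x_k)$, and
\[
\sup_{g\in\partial f_N(x_k)}g^Tp_k\le-\frac m2\|g_k\|^2 .
\]
\end{assumption}

Such a direction exists for every $B_k$: let $g_k$ minimize $g^TB_kg$ over $\partial f_N(x_k)$.

\medskip
\noindent{\bf Algorithm 1}: descent with backtracking on the full sample
\begin{itemize}
\item[\bf S0] Choose $x_0\in\R^n$ and $\gamma\in(0,m/(2M^2))$. Put $k=0$.
\item[\bf S1] Compute a direction $p_k$ that satisfies Assumption \ref{A2}.
\item[\bf S2] Let $\alpha_k$ be the largest $\alpha\in\{1,\frac12,\frac14,\ldots\}$ such that
\begin{equation}\label{armijo}
f_N(x_k+\alpha p_k)\le f_N(x_k)-\gamma\alpha\|p_k\|^2 .
\end{equation}
\item[\bf S3] Put $x_{k+1}=x_k+\alpha_kp_k$, increase $k$ by one and return to S1.
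\end{itemize}

Step S2 is well defined, as in \cite[Lemma 2.1]{KKO}. Indeed, if $p_k\ne0$, the directional derivative along $p_k$ is at most $-m\|p_k\|^2/(2M^2)<-\gamma\|p_k\|^2$.

When IR-NS is applied to the finite sum \eqref{saa}, it uses the full sample in all but finitely many iterations \cite[Sections 2 and 3]{KKO}. From then on its acceptance conditions reduce to \eqref{armijo}, and its backtracking implementation is Algorithm 1. Our results allow $x_0$ and $B_k$ to depend on the sample in any way, so they apply to IR-NS regardless of its earlier iterations.

The next lemma is the usual argument for Armijo searches, with the jump of the gradient retained.

\begin{lemma}\label{stall}
Let Assumptions \ref{A1} and \ref{A2} hold. Every accumulation point $\bar x$ of Algorithm 1 satisfies
\[
\dist(0,\partial f_N(\bar x))\le 2\sqrt{M/m}\,\diam\partial f_N(\bar x).
\]
\end{lemma}

\begin{proof}
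The values $f_N(x_k)$ decrease to $f_N(\bar x)$, so $\alpha_k\|p_k\|^2\to0$. Pass to a subsequence along which $x_k\to\bar x$, $g_k\to g\in\partial f_N(\bar x)$ and $B_k\to B$. We may suppose $g\neq0$. Then $p_k\to p=-Bg\ne0$ and $\alpha_k\to0$, so eventually the step $2\alpha_k$ has been tried and rejected. For $g_k'\in\partial f_N(x_k+2\alpha_kp_k)$, convexity gives
\[
2\alpha_k\,p_k^Tg_k'\ge f_N(x_k+2\alpha_kp_k)-f_N(x_k)>-2\gamma\alpha_k\|p_k\|^2 .
\]
An accumulation point $g'$ of the $g_k'$ belongs to $\partial f_N(\bar x)$ and satisfies $p^Tg'\ge-\gamma\|p\|^2$. We have $g^TBg\ge\|p\|^2/M$, $g^TBg\ge m\|g\|^2$ and $\gamma M\le1/2$. Therefore
\[
p^T(g'-g)\ge g^TBg-\gamma\|p\|^2\ge\tfrac12 g^TBg\ge\tfrac12\sqrt{m/M}\,\|g\|\|p\| ,
\]
and so $\|g\|\le2\sqrt{M/m}\,\|g'-g\|$.
\end{proof}

\section{Convergence analysis}
By Lemma \ref{stall}, it remains to bound the kinks of $f_N$ at all points simultaneously. The only smoothness we require concerns the expectation.

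\begin{assumption}\label{A3}
The function $f$ is differentiable, and $\nabla f$ is locally H\"older continuous with exponent $\nu\in(0,1]$.
\end{assumption}

For example, this holds with $\nu=1$ if $F(x,\xi)=\phi(x+\xi)$, where $\phi$ is convex and Lipschitz and $\xi$ is standard Gaussian. It also holds for the hinge loss if the features have a bounded density with bounded support.

We detect approximate kinks by second differences along the coordinate vectors $e_j$,
\[
\Delta_r\phi(x)=\sum_{j=1}^n\bigl[\phi(x+re_j)+\phi(x-re_j)-2\phi(x)\bigr].
\]
Every term is nonnegative when $\phi$ is convex. Given $a>0$ and a cube $Q=[-R,R]^n$, define the compact sets
\[
K_i(r)=\{x\in Q:\Delta_rf_i(x)\ge ar\},\qquad 0<r\le1,
\]
and let $\pi_r(x)=P(x\in K_1(r))$. Below, $C$ denotes finite constants that do not depend on $r$.

\begin{lemma}\label{near}
Let Assumptions \ref{A1} and \ref{A3} hold. Then
\[
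\sup_{x\in Q}\pi_r(x)\le Cr^\nu,\qquad \int_Q\pi_r(x)\,dx\le Cr .
\]
\end{lemma}

\begin{proof}
Markov's inequality gives $\pi_r(x)\le\Delta_rf(x)/(ar)$. The $j$th term of $\Delta_rf(x)$ equals
\[
\int_0^r\bigl[\partial_jf(x+se_j)-\partial_jf(x+(s-r)e_j)\bigr]\,ds .
\]
The bracket is at most $Cr^\nu$, which proves the first estimate. Its integral over $x_j\in[-R,R]$ is a sum of two increments of $f$ over segments of length $r$, and is thus at most $Cr$. Hence $\int_Q\Delta_rf\le Cr^2$, which proves the second.
\end{proof}

Write $|\cdot|$ for Lebesgue measure on $\R^d$. For a convex function $u:\R^d\to\R$, the Monge--Amp\`ere measure of a Borel set $S$ is
\[
\MA[u](S)=\Bigl|\bigcup_{x\in S}\partial u(x)\Bigr| .
\]
It is unchanged when an affine function is added to $u$. We use three standard facts \cite[Chapter 1]{Gut}. It is a locally finite Borel measure. It has density $\det\nabla^2u$ if $u\in C^2$. If convex functions $u_l$ converge to $u$ locally uniformly, then $\MA[u_l]\to\MA[u]$ against continuous functions with compact support.

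\begin{lemma}\label{geom}
(a) Let $u\ge0$ be convex on $\R^d$ with $u(\hat x)=0$. If $\varepsilon>0$ and $S=\{u\le\varepsilon\}$ is bounded, then
\[
|S|\,\MA[u](S)\ge c_d\,\varepsilon^d ,
\]
where $c_d>0$ depends only on $d$.

(b) Let $u_0,\ldots,u_q$ be convex on $\R^d$ and $q\ge d$. Then
\[
\MA\Bigl[u_0+\sum_{i=1}^qu_i\Bigr]\le\sum_{I\subset\{1,\ldots,q\},\ \#I=d}\MA\Bigl[u_0+\sum_{i\in I}u_i\Bigr].
\]
\end{lemma}

\begin{proof}
(a) The set $S$ is a convex body. By John's theorem there are a point $z$ and an ellipsoid $\Sigma$ centered at the origin with $z+\Sigma\subset S\subset z+d\Sigma$. Thus $S-\hat x\subset2d\Sigma$. Let $\Sigma^\circ$ be the polar ellipsoid and $g\in\frac{\varepsilon}{4d}\Sigma^\circ$. The function $u(x)-g^T(x-\hat x)$ vanishes at $\hat x$ and is at least $\varepsilon/2$ on the boundary of $S$. Its minimum over $S$ is therefore attained at an interior point, where $g$ is a subgradient of $u$. Consequently
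\[
|S|\,\MA[u](S)\ge\Bigl(\frac{\varepsilon}{4d}\Bigr)^d|\Sigma||\Sigma^\circ| ,
\]
and $|\Sigma||\Sigma^\circ|$ is the squared volume of the unit ball.

(b) Suppose first that all $u_i$ are smooth, and write $\nabla^2u_i(x)=H_iH_i^T$. By the Cauchy--Binet formula, $\det\sum_{i=0}^q\nabla^2u_i(x)$ is the sum of the squared $d\times d$ minors of $[H_0\ H_1\cdots H_q]$. Each minor takes columns from at most $d$ of the blocks $H_1,\ldots,H_q$. It therefore also occurs in the corresponding expansion for some $I$ with $\#I=d$. This proves the inequality for the densities. The general case follows by mollifying each $u_i$ and passing to the limit.
\end{proof}

Part (a) says that a common kink forces the set of approximate common kinks to be large in at least one of two measures. Part (b) bounds the second measure by pieces that involve only $d$ summands each, and are therefore independent of the others.

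\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A3} hold, and let $\rho$ be given by \eqref{rho}.

(a) Almost surely, $\mult(x)\le1+(n-1)\rho$ for all $x\in\R^n$.

(b) If $V\subset\R^n$ is a fixed affine subspace of dimension $d\ge1$, then almost surely $\mult(x)\le d\rho$ for all $x\in V$.
\end{theorem}

\begin{proof}
In case (a) put $V=\R^n$ and $d=n$. In both cases identify $V$ isometrically with $\R^d$. Let $q$ be an integer larger than the asserted bound. Since $\rho\ge1$, we have $q>d$. There are countably many sets of $q$ indices, so it suffices to show that a.s.\ $f_1,\ldots,f_q$ have no common kink in $V$.

Fix integers $R,L\ge2$ and a rational $a\in(0,1]$. Let $A_i$ be the event that $f_i$ is $L$-Lipschitz on $[-R-1,R+1]^n$, and let $A=A_1\cap\dots\cap A_q$. Let $\mathcal E\subset A$ consist of the outcomes for which there exist $\hat x\in V$ and $g_i^\pm\in\partial f_i(\hat x)$ with
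\[
\|\hat x\|_\infty\le R-1,\qquad \|g_i^+-g_i^-\|_\infty\ge2a,\quad i=1,\ldots,q .
\]
These countably many sets $\mathcal E$ cover all outcomes with a common kink in $V$. We show that each is a null set.

For $I\subset\{1,\ldots,q\}$ let $G_I$ be the restriction of $\|x\|^2+\sum_{i\in I}f_i(x)$ to $V$, and let $G=G_{\{1,\ldots,q\}}$. For $0<r\le1$ put
\[
K=V\cap K_1(r)\cap\dots\cap K_q(r),\qquad X_r=|K|,\qquad Y_r=1_A\,\MA[G](K).
\]
These are random variables, because $\Delta_rf_i(x)$ is jointly measurable in $x$ and $\xi_i$, and $\MA[u]$ depends continuously on $u$ in the sense stated above.

We first prove that
\begin{equation}\label{product}
X_rY_r\ge c_d(ar/2)^d\qquad\text{on }\mathcal E .
\end{equation}
Put $v_i=g_i^+-g_i^-$ and
\[
b_i(x)=f_i(x)-f_i(\hat x)-\tfrac12(g_i^++g_i^-)^T(x-\hat x).
\]
The two subgradient inequalities give $b_i(x)\ge\frac12|v_i^T(x-\hat x)|$ on $\R^n$. Choose $j$ with $|v_i^Te_j|\ge2a$. The triangle inequality gives $b_i(x+re_j)+b_i(x-re_j)\ge2ar$, and so
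\begin{equation}\label{second}
\Delta_rf_i(x)=\Delta_rb_i(x)\ge2ar-2b_i(x).
\end{equation}
On $V$, the function $u(x)=\|x-\hat x\|^2+\sum_ib_i(x)$ is nonnegative, vanishes at $\hat x$, and differs from $G$ by an affine function. The set $S=\{x\in V:u(x)\le ar/2\}$ lies within distance one of $\hat x$, hence in $Q$. On $S$ each $b_i$ is at most $ar/2$, so \eqref{second} gives $S\subset K$. Lemma \ref{geom}(a) now yields \eqref{product}.

Next we estimate the expectations. By independence, $E[X_r]=\int_{Q\cap V}\pi_r^q$. Lemma \ref{near} gives
\begin{equation}\label{EX}
E[X_r]\le Cr^{1+(q-1)\nu}\ \text{ in case (a)},\qquad E[X_r]\le Cr^{q\nu}\ \text{ in case (b)}.
\end{equation}
With $A_I=\bigcap_{i\in I}A_i$, Lemma \ref{geom}(b) gives
\[
Y_r\le\sum_{\#I=d}1_{A_I}\int_{Q\cap V}\ \prod_{i\le q,\ i\notin I}1_{K_i(r)}(x)\ \MA[G_I](dx).
\]
On $A_I$, the subgradients of $G_I$ at points of $Q\cap V$ have norm at most $dL+2\sqrt nR$. Thus $\MA[G_I](Q\cap V)\le C$ there. Both $A_I$ and $\MA[G_I]$ depend only on the $\xi_i$ with $i\in I$. Conditioning on these and applying Lemma \ref{near} to the other $q-d$ summands, we obtain
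\begin{equation}\label{EY}
E[Y_r]\le Cr^{(q-d)\nu}.
\end{equation}

By the Markov and Cauchy--Schwarz inequalities, the inequality in \eqref{product} holds with probability at most
\[
Cr^{-d/2}E\bigl[\sqrt{X_rY_r}\bigr]\le C\bigl(r^{-d}E[X_r]E[Y_r]\bigr)^{1/2}.
\]
By \eqref{EX} and \eqref{EY}, this is at most $Cr^{\nu(q-1-(n-1)\rho)}$ in case (a) and $Cr^{\nu(q-d\rho)}$ in case (b). The exponent is positive by the choice of $q$. Letting $r\to0$ shows that $\mathcal E$ is a null set.
\end{proof}

The set $S$ contains a ball of radius of order $r$, so \eqref{EX} alone gives the bound $1+(n-1)/\nu$ in case (a). This suffices when $\nu=1$. The Monge--Amp\`ere measure is what lowers the coefficient from $1/\nu$ to its correct value $\rho$.

To pass from the number of kinks to their size we use one more hypothesis.

\begin{assumption}\label{A4}
There is a finite measurable function $J$ such that $\diam\partial_xF(x,\xi)\le J(\xi)$ for all $x$ and $\xi$.
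\end{assumption}

For an $L(\xi)$-Lipschitz loss plus a smooth regularizer one can take $J=2L$. Write $J_N=\max_{i\le N}J(\xi_i)$.

\begin{theorem}\label{accuracy}
Let Assumptions \ref{A1}--\ref{A4} hold, and let $\kappa$ be given by \eqref{rho}. On a single event of probability one, the following statements hold for every $N$. First,
\[
\sup_{x\in\R^n}\diam\partial f_N(x)\le\frac{\kappa J_N}{N}.
\]
Second, every accumulation point $\bar x$ of every run of Algorithm 1 satisfies
\[
\dist(0,\partial f_N(\bar x))\le\eta_N:=2\sqrt{\frac Mm}\,\frac{\kappa J_N}{N}.
\]
\end{theorem}

\begin{proof}
The sum rule gives $\partial f_N(x)=\frac1N\sum_{i\le N}\partial f_i(x)$. On the event of Theorem \ref{main}(a), all but at most $\kappa$ of the sets $\partial f_i(x)$ are singletons, and the others have diameter at most $J_N$. This proves the first statement. The second follows from Lemma \ref{stall}.
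\end{proof}

For strongly convex finite sums, \cite[Corollary 3.1]{KKO} gives an optimal accumulation point provided that $\sum_k\alpha_k=\infty$. Without that proviso we have the following result.

\begin{corollary}\label{cor}
Let Assumptions \ref{A1}--\ref{A4} hold, and let every $F(\cdot,\xi)$ be strongly convex with modulus $\lambda>0$. Let $x_N^*$ minimize $f_N$. Almost surely, every run of Algorithm 1 is bounded and satisfies
\[
\limsup_{k\to\infty}\|x_k-x_N^*\|\le\frac{\eta_N}{\lambda},\qquad
\lim_{k\to\infty}f_N(x_k)-f_N(x_N^*)\le\frac{\eta_N^2}{2\lambda}.
\]
If $E[J(\xi)^2]<\infty$ and $\bar x_N$ is any accumulation point of a run on $f_N$, then $\sqrt N\,\|\bar x_N-x_N^*\|\to0$ a.s.
\end{corollary}

\begin{proof}
The iterates stay in a compact level set of $f_N$. For $g\in\partial f_N(\bar x)$, strong convexity gives $\|\bar x-x_N^*\|\le\|g\|/\lambda$ and $f_N(\bar x)-f_N(x_N^*)\le\|g\|^2/(2\lambda)$. Apply Theorem \ref{accuracy} at each accumulation point. If $E[J^2]<\infty$, then $\sum_iP(J(\xi_i)^2>\varepsilon i)<\infty$ for every $\varepsilon>0$. The Borel--Cantelli lemma then gives $J_N=o(\sqrt N)$ a.s.
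\end{proof}

In particular, under this moment condition, if $x^*$ solves \eqref{prob} and $\sqrt N(x_N^*-x^*)$ has a limit distribution, then $\sqrt N(\bar x_N-x^*)$ has the same one, whether or not the runs stall.

\section{Examples}
We examine in turn the multiplicity bound, the need for H\"older continuity, and the order $n/N$ of the residual.

For $\nu=1$, take $F(x,\xi)=|e_I^Tx-U|$, where $I$ is uniform on $\{1,\ldots,n\}$ and $U$ is independent and uniform on $[0,1]$. Then $\nabla f$ is Lipschitz. Almost surely every value of $I$ occurs, so some point has multiplicity $n$, and each coordinate subspace of dimension $d$ contains a point of multiplicity $d$. Both parts of Theorem \ref{main} are thus exact.

For $\nu<1$ we place kinks on a random Cantor set. Fix $\beta\in(0,1)$. Mark each closed dyadic subinterval of $[0,1]$ of length $2^{-l}$, $l\ge1$, independently with probability $2^{-\beta}$, and regard $[0,1]$ as marked. Let $\Pi_l$ be the union of the intervals of length $2^{-l}$ that are marked together with all their ancestors. With an independent $U$, uniform on $[0,1]$, put
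\[
Z_l=U+\mathbb Z+\Pi_l,\qquad Z=(U+\mathbb Z)\cup\bigcap_{l\ge1}Z_l .
\]
The set $Z$ is closed, nonempty and periodic, and its law is translation invariant. For all $s$, and for $0<|s-s'|\le1/2$,
\begin{equation}\label{twopoint}
P(s\in Z_l)=2^{-\beta l},\qquad P(s,s'\in Z_l)\le2^{-2\beta l}|s-s'|^{-\beta}.
\end{equation}
To see this, condition on $U$. The fractional parts of $s-U$ and $s'-U$ are a.s.\ not dyadic, and they are at least $|s-s'|$ apart. If they share an interval in exactly $j$ of the generations $1,\ldots,l$, then $2^{-j}\ge|s-s'|$, and both lie in $\Pi_l$ with probability $2^{-\beta(2l-j)}$.

All the random variables in the constructions below can be generated from one real random variable $\xi$.

\begin{lemma}\label{loss}
Let $1<\sigma\le2$ and $0<\nu<1$ satisfy $\max\{2-\sigma,\sigma\nu\}<\beta$. There is a random convex function $\Psi\ge0$ on $\R^2$ such that $E[\Psi]$ has a locally $\nu$-H\"older gradient and
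\[
\Psi(s,y)=\Psi(s,0)+|y|\qquad\text{for all }s\in Z,\ y\in\R .
\]
If $\sigma=2$, the kink sizes of $\Psi$ and its Lipschitz constants on bounded sets have deterministic bounds independent of $\beta$.
\end{lemma}

\begin{proof}
Let $\delta(s)=\dist(s,Z)\le1/2$. If $\delta(0)\le2^{-l}$, then either $U+\mathbb Z$ meets $[-2^{-l},2^{-l}]$, or $Z_l$ contains one of the points $0,\pm2^{-l}$. Hence $P(\delta(0)\le2^{-l})\le5\cdot2^{-\beta l}$, and
\begin{equation}\label{moment}
E[\delta(0)^{-b}]<\infty\qquad\text{for }0\le b<\beta .
\end{equation}

Put $\varphi=\delta^\sigma$. Then $\varphi$ is the sum of the functions $\varphi1_\Gamma$ over the components $\Gamma$ of $\R\setminus Z$. If $\Gamma$ has length $\ell$, the distributional second derivative of $\varphi1_\Gamma$ is a measure of total variation
\[
4\sigma(\ell/2)^{\sigma-1}=2\sigma(\sigma-1)\int_\Gamma\delta(s)^{\sigma-2}\,ds .
\]
By \eqref{moment} and translation invariance, the sum of these variations over one period has finite expectation. After discarding a null set, $\varphi''$ is therefore a locally finite signed measure. The expectation of its variation measure $|\varphi''|$ is locally finite and translation invariant, so it is $c$ times Lebesgue measure for some $c<\infty$. Define
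\[
W(s)=\int_0^s|\varphi''|\bigl((0,t]\bigr)\,dt\quad(s\ge0),\qquad
W(s)=\int_s^0|\varphi''|\bigl((t,0]\bigr)\,dt\quad(s<0).
\]
Then $W\ge0$, $W''=|\varphi''|$ and $E[W(s)]=cs^2/2$.

Let $\Theta$ be uniform on $[-1,1]$ and independent of $Z$, and set
\[
\Psi(s,y)=|y-\Theta\varphi(s)|+W(s).
\]
This is the maximum of $y+(W-\Theta\varphi)(s)$ and $-y+(W+\Theta\varphi)(s)$, both of which are convex. It has the required form for $s\in Z$, because $\varphi$ vanishes there. By translation invariance,
\[
E[\Psi(s,y)]=E|y-Y|+cs^2/2,\qquad Y=\Theta\varphi(0).
\]
The probability that $Y$ lies in a given interval of length $h$ is at most
\[
E\bigl[\min\{1,h/\varphi(0)\}\bigr]\le h^\nu E[\delta(0)^{-\sigma\nu}],
\]
and the last expectation is finite by \eqref{moment}. Thus the derivative of $E|y-Y|$, which equals $2P(Y\le y)-1$, is $\nu$-H\"older.

If $\sigma=2$, then $\varphi$ is $1$-Lipschitz and $|\varphi''|$ has mass at most $4$ per period. This gives the last assertion.
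\end{proof}

The next lemma is the standard second moment estimate for percolation sets; see \cite{SS} for much more general intersection results.

\begin{lemma}\label{meet}
Let $w_1,\ldots,w_q\in\R^d$ be unit vectors, let $D=\{t\in\R^d:\|t\|\le1/4\}$, and let $Z^1,\ldots,Z^q$ be independent copies of $Z$. The probability that some $t\in D$ satisfies $w_i^Tt\in Z^i$ for all $i$ is at least $|D|^2/\Lambda$, where
\[
\Lambda=\int_D\int_D\prod_{i=1}^q|w_i^T(t-t')|^{-\beta}\,dt\,dt' .
\]
\end{lemma}

\begin{proof}
The sets $D_l=\{t\in D:w_i^Tt\in Z_l^i\text{ for all }i\}$ are compact and decrease with $l$. By \eqref{twopoint}, $E[|D_l|]=2^{-\beta ql}|D|$ and $E[|D_l|^2]\le2^{-2\beta ql}\Lambda$. The Cauchy--Schwarz inequality gives $P(D_l\ne\emptyset)\ge|D|^2/\Lambda$. By compactness, the same bound holds for $\bigcap_lD_l$.
\end{proof}

\begin{theorem}\label{lower}
Let $0<\nu<1$ and $1\le d<n$, and let $q<d\rho$ be a positive integer. There is a loss $F\ge0$ satisfying Assumptions \ref{A1} and \ref{A3} such that a.s.\ $\mult(x)\ge q$ at some point of $\R^d\times\{0\}\subset\R^n$.
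\end{theorem}

\begin{proof}
Since $\rho>1$, we may increase $q$ so that $d\le q<d\rho$. Choose $\beta$ with $1/\rho<\beta<d/q$, and let $\sigma=2/(1+\nu)$. Then $2-\sigma=\sigma\nu=1/\rho$, so Lemma \ref{loss} applies. Choose unit vectors $w_1,\ldots,w_q\in\R^d$, any $d$ of which are linearly independent. Denote the first $d$ coordinates of $x$ by $t$ and the next one by $y$. With an independent $I$, uniform on $\{1,\ldots,q\}$, put
\[
F(x,\xi)=\Psi(w_I^Tt,y).
\]
Assumptions \ref{A1} and \ref{A3} follow from Lemma \ref{loss}.

Let $I_1,\ldots,I_q$ be the cyclic blocks of $d$ consecutive indices in $\{1,\ldots,q\}$. Each index belongs to $d$ blocks, so the inequality of arithmetic and geometric means gives
\[
\prod_{i=1}^q|w_i^Tt|^{-\beta}\le\frac1q\sum_{j=1}^q\prod_{i\in I_j}|w_i^Tt|^{-\beta q/d}.
\]
Since $\beta q/d<1$, a linear change of variables shows that each product on the right is locally integrable. Hence $\Lambda<\infty$.

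By Lemma \ref{meet}, with probability at least $q^{-q}|D|^2/\Lambda>0$, the first $q$ samples have $I=1,\ldots,q$ in this order and share a kink $(t,0)$. Disjoint groups of $q$ samples are independent, so a.s.\ some group shares such a kink.
\end{proof}

Thus Theorem \ref{main}(b) is exact for $d<n$ whenever $d\rho$ is not an integer. On the whole space, the largest multiplicity $\kappa^*$ that can occur with positive probability under Assumptions \ref{A1} and \ref{A3} satisfies
\begin{equation}\label{bracket}
\max\bigl\{n,\lceil(n-1)\rho\rceil-1\bigr\}\le\kappa^*\le\lfloor(n-1)\rho\rfloor+1 .
\end{equation}
In particular, $\kappa^*=n$ if $\nu>(n-1)/(n+1)$, and $\kappa^*>n$ if $\nu<(n-1)/(n+3)$.

Mixing such losses shows that the uniform law of \cite{SX} has no rate, even for convex losses in the plane.

\begin{theorem}\label{norate}
Let $\varepsilon_N>0$ tend to zero. There is a loss on $\R^2$ satisfying Assumptions \ref{A1} and \ref{A4}, with $J$ constant and $f$ continuously differentiable, such that a.s.
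\[
\sup_{\|x\|\le1}\diam\partial f_N(x)\ge\varepsilon_N\qquad\text{for infinitely many }N .
\]
\end{theorem}

\begin{proof}
Give each sample the type $j\ge1$ with probability $2^{-j}$. Choose increasing $N_j$ such that $\varepsilon_{N_j}\le2^{-j}$ and, with probability at least $1-2^{-j}$, at least $2^{-j-1}N_j$ of the first $N_j$ samples have type $j$.

In Lemma \ref{meet} take $d=1$, $w_i=1$ and $q=N_j$. By dominated convergence, $\Lambda\to|D|^2$ as $\beta\to0$. Choose $\beta_j$ with $|D|^2/\Lambda\ge1-2^{-j}$. Let a sample of type $j$ have the loss $\Psi$ of Lemma \ref{loss} with $\beta=\beta_j$, $\sigma=2$ and $\nu=\beta_j/4$. The uniform bounds in that lemma give Assumptions \ref{A1} and \ref{A4}. They also show that the series of gradients in the mixture $f$ converges locally uniformly, so $f\in C^1$.

With probability at least $1-2^{1-j}$, at least $2^{-j-1}N_j$ of the first $N_j$ samples have type $j$ and their sets $Z$ share a point $t\in D$. At $(t,0)$, the one-sided derivatives of each of these losses with respect to $y$ differ by $2$. Hence $\diam\partial f_{N_j}(t,0)\ge2^{-j}\ge\varepsilon_{N_j}$. By the Borel--Cantelli lemma, this a.s.\ happens for all large $j$.
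\end{proof}

The last example embeds the zigzag of \cite{AO} in a least absolute deviations problem.

\begin{theorem}\label{stallex}
Let $n\ge3$ and $\gamma\in(0,1/2)$. There is a loss satisfying Assumptions \ref{A1}, \ref{A3} and \ref{A4}, with $\nu=1$ and $J=2$, that has the following property. For each $N\ge n-1$, with probability at least $1/5$, there is a starting point from which Algorithm 1 with identity matrices $B_k$ converges to a point $\bar x$ with
\[
\dist(0,\partial f_N(\bar x))\ge\frac{\sqrt\gamma}{24}\,\frac{n-1}{N}.
\]
\end{theorem}

\begin{proof}
Put $d=n-1$ and $x=(y,z)\in\R^d\times\R$. Take a basis $w_1,\ldots,w_d$ of unit vectors with $w_i^Tw_j=1/2$ for $i\ne j$. Let
\[
F(x,\xi)=|w_I^Ty-U|+z^2/2,
\]
where $I$ and $U$ are independent and uniform on $\{1,\ldots,d\}$ and $[0,1]$. The three assumptions hold with $\nu=1$ and $J=2$.

Let $O$ be the set of values of $I$ that occur an odd number of times in the sample, and let $q=\#O$. Then
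\[
E[q]=\frac d2\Bigl(1-\bigl(1-\tfrac2d\bigr)^N\Bigr)\ge\frac d2(1-e^{-2})>0.43\,d .
\]
Since $q\le d$, it follows that $P(q\ge d/4)\ge1/5$. We work on this event and assume, as we a.s.\ may, that the sampled values of $U$ are distinct.

Choose $y^*$ so that, for each $j$ that occurs, $w_j^Ty^*$ is the median of the values of $U$ sampled with $I=j$. For an even count, take the midpoint of the two middle values. There is $\varepsilon>0$ such that
\begin{equation}\label{model}
f_N(y,z)\ge f_N(y^*,0)+\frac1N\sum_{j\in O}|w_j^T(y-y^*)|+\frac{z^2}2
\end{equation}
holds everywhere, with equality when $\|y-y^*\|<\varepsilon$. Put $v=\frac1N\sum_{j\in O}w_j$ and $a=\|v\|\ge q/(\sqrt2N)$. Since $w_j^Tv>0$ for all $j$, the middle term on the right of \eqref{model} equals $a^2|\tau|$ at $y=y^*+\tau v$. If $0<a|\tau|<\varepsilon$, the gradient of $f_N$ there is $(\sgn(\tau)v,z)$.

Start at $(y^*+\tau_0v,z_0)$, where $\tau_0$ is irrational and
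\[
|\tau_0|<\min\{\varepsilon/a,\gamma/4\},\qquad \gamma a^2/4\le z_0^2\le\gamma a^2/2 .
\]
Suppose inductively that $x_k=(y^*+\tau_kv,z_k)$ with $\tau_k$ irrational, $|\tau_k|\le|\tau_0|$ and $|z_k|\le|z_0|$. The next iterate has the same form, with $\tau_{k+1}=\tau_k-\alpha_k\sgn\tau_k$ irrational and $z_{k+1}=(1-\alpha_k)z_k$. From \eqref{armijo} and \eqref{model},
\[
a^2|\tau_{k+1}|\le a^2|\tau_k|+\alpha_kz_k^2-\gamma\alpha_ka^2\le a^2\bigl(|\tau_k|-\gamma\alpha_k/2\bigr).
\]
This closes the induction and gives $\sum_k\alpha_k\le2|\tau_0|/\gamma\le1/2$. The iterates therefore converge, and the last coordinate $\bar z$ of their limit satisfies
\[
|\bar z|\ge\frac{|z_0|}2\ge\frac{\sqrt\gamma\,a}4\ge\frac{\sqrt\gamma\,d}{24N}.
\]
Every subgradient of $f_N$ at the limit has last coordinate $\bar z$.
\end{proof}

For $n=2$ and odd $N$, the same construction has $q=1$. Its starting points then fill an open set up to a null set, and the residual is of order $1/N$. So the hypothesis $\sum_k\alpha_k=\infty$ can fail on a set of starting points of positive measure even when $\nabla f$ is Lipschitz.

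\section{Conclusions}
H\"older continuity of the gradient of an expected convex loss limits the number of sampled losses that can share a kink. The limit does not depend on the sample size. It grows by $(1+\nu)/(2\nu)$ per dimension and equals $n$ for a Lipschitz gradient. For losses with bounded jumps, descent with Armijo backtracking, and hence IR-NS on sampled finite sums, can stall only with a residual of order $n/N$ for fixed $\nu$. In the strongly convex case with fixed $n$, the resulting error is negligible on the statistical scale $N^{-1/2}$.

For $\nu\le(n-1)/(n+1)$ the exact maximal multiplicity on the whole space remains open: the two sides of \eqref{bracket} differ by one, or by at most two when $(n-1)\rho$ is an integer. Our results locate accumulation points and do not bound the number of iterations. They do not cover problems whose expectation itself has kinks, as is typical for discrete data.

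\end{document}
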